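\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{String-Averaging Douglas-Rachford Schemes:\\
Optimal Linear Rate and Finite Termination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor and Mansour proved that their String-Averaging Douglas-Rachford
(SA-DR) scheme converges strongly when the sets of a convex feasibility
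problem have a common interior point. We determine its worst-case speed,
up to absolute constants, for every choice of strings and weights. The
rate is linear and is governed by one geometric ratio and one weight
parameter, with no further dependence on the number of sets or the lengths
of the strings. It persists when one of the sets has no interior. We then
give a variant with the same strings and weights, and half as many
projections per iteration, that converges superlinearly. With any
relaxation parameter in $(1,2)$ the variant reaches the intersection after
finitely many iterations, for arbitrary closed convex sets with a common
interior point in an arbitrary Hilbert space. The number of iterations has
an explicit dimension-free bound.
\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper}. Let $C_i$,
$i\in I:=\{1,2,\ldots,m\}$, $m\geq2$, be closed convex subsets of a real
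Hilbert space $\HH$. The convex feasibility problem asks for a point of
$C:=\bigcap_{i\in I}C_i$. The String-Averaging Douglas-Rachford (SA-DR)
scheme of Censor and Mansour \cite{CM} composes 2-set Douglas-Rachford
(DR) operators along several strings of indices and averages the results.
Their main theorem \cite[Theorem 17]{CM} states that the iterates converge
strongly to a point of $C$ if $\operatorname{int}C\neq\emptyset$. They
reach the same conclusion for a block-iterative scheme and for a scheme
built from $r$-set DR operators. None of these theorems gives a rate.

We improve the main theorem in two steps. Suppose that $C$ contains a ball
with center $z$ and radius $\rho$, and that the starting point satisfies
$\|x^0-z\|\leq\kappa\rho$ with $\kappa\geq1$. Let $\omega$ be the minimum,
over $i\in I$, of the total weight of the strings that contain $i$.

The first step (Theorem \ref{thm:sadr}) concerns the SA-DR scheme as it
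stands. The distance to $C$ is at least halved every
$\lceil8\kappa^2/\omega\rceil$ iterations. Conversely, for \emph{every}
choice of strings and weights and every $\kappa\geq10$, there is a problem
in the plane on which $j$ halvings take at least $j\kappa^2/(96\omega)$
iterations. The upper bound remains true, with a larger absolute constant,
under the weaker assumption
$C_1\cap\operatorname{int}\bigcap_{i\geq2}C_i\neq\emptyset$, provided that
the index $1$ does not form a string by itself. Under the original
assumption it extends to every scheme built from DR operators by
compositions and convex combinations (Theorem \ref{thm:structures}), and
so to all three schemes of \cite{CM}.

By the lower bound, anything faster than linear convergence requires a
change in the scheme. The second step (Theorem \ref{thm:memory}) makes
such a change. Each string performs consecutive reflections with no
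intermediate averaging, and keeps its own starting point from one
iteration to the next. Under the original assumption
$\operatorname{int}C\neq\emptyset$ alone, the new scheme converges
\emph{superlinearly} for the relaxation parameter $\lambda=1$ and
\emph{terminates} for every $\lambda\in(1,2)$. The number of iterations is
bounded in terms of $\kappa$, $\lambda$, the smallest weight and the
length of the longest string. No smoothness, polyhedrality or finite
dimensionality is needed. With a single string these are statements about
the $m$-set DR operator of \cite{CM} itself. Termination can fail for
$\lambda=1$, and superlinear convergence can fail for $\lambda<1$.

\textbf{The framework}. The analysis in \cite{CM} uses qualitative
properties of quasi-nonexpansive operators. We follow the normal vectors
produced by the individual reflections. The linear rates rest on two
classical facts: the error bound of Gubin, Polyak and Raik \cite{GPR}, and
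Moreau's observation \cite{Mor} that a ball of fixed points controls the
length of a trajectory. The new scheme is analyzed in Pierra's product
space \cite{Pie}. From Spingarn \cite{Spi} (see also
\cite[Lemma 2.4]{BDNP}) we take the idea of testing the iteration against
a nonnegative combination of its own displacements. In those works the
sets are polyhedral, so that late normal vectors are exactly normal at the
limit. This fails for general convex sets, and we use instead that late
normal vectors are almost polar to much earlier projections. To exploit
this we use an energy increment argument for $\lambda>1$. For $\lambda=1$
we use weak limits of generating functions, together with a
self-improvement step of Datko type \cite{Dat}.

\textbf{Current literature}. The cyclic and averaged DR algorithms are due
to Borwein and Tam \cite{BT}. Further schemes built from $r$-set DR
operators were studied after \cite{CM} in \cite{ACG,BGR}. Linear
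convergence of cyclic DR algorithms in Euclidean space, under regularity
assumptions, was proved by Bauschke, Noll and Phan \cite{BNP} and by Dao
and Phan \cite{DP}. Linear rates for string-averaging projections appear
in \cite{BRZ}. The order $\kappa^2$ is familiar from the relaxation method
for linear inequalities \cite{Gof}. In view of these works some linear
rate for SA-DR is to be expected. What Theorem \ref{thm:sadr} adds is its
exact order for each choice of strings and weights.

Finite termination of reflection methods goes back to Motzkin and
Schoenberg \cite{MS}. For the DR algorithm in Euclidean space, Spingarn
\cite{Spi} proved it for half-spaces in the product space formulation,
and Lawrence and Spingarn \cite{LS} studied the related iteration of
piecewise isometries. Bauschke, Dao, Noll and Phan \cite{BDNP} proved it,
under Slater's condition, for an affine subspace and a polyhedron, and for
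a hyperplane and an epigraph. The papers \cite{Spi,BDNP} are the closest
predecessors of Theorem \ref{thm:memory}. Other special pairs of sets are
treated in \cite{BD,DDLR}. For general convex sets, termination can be
enforced by a sequence of margins or perturbations, see \cite{KRZ,GBH}.
Superlinear rates are known for centralized circumcentered reflections in
Euclidean space under smoothness assumptions, see \cite{Bel,GBH} and the
references there.

\textbf{Potential computational advantages}. Along a string of length
$\gamma$ the new scheme computes $\gamma$ projections, whereas SA-DR
computes $2\gamma$. The strings can still be processed in parallel, and
neither $z$ nor $\rho$ has to be known. The price is one stored vector per
string. Our bound on the termination time is exponential in a power of
$\kappa$, and we do not claim that it is sharp. We report no numerical
experiments.

\textbf{Structure of the paper}. Section \ref{sec:prelim} collects
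elementary estimates. Section \ref{sec:sadr} determines the rate of the
SA-DR scheme and treats the other schemes of \cite{CM}. Section
\ref{sec:memory} presents the new scheme and proves its finite termination
and superlinear convergence.

\section{Preliminaries\label{sec:prelim}}

For a nonempty closed convex set $F$ we write $P_F$ for the metric
projection, $R_F:=2P_F-\Id$ for the reflection and $d(\cdot,F)$ for the
distance. Both operators are nonexpansive, and
$\ip{x-P_Fx}{y-P_Fx}\leq0$ for all $y\in F$. The closed ball with center
$c$ and radius $\varrho\geq0$ is denoted by $\BB(c,\varrho)$.

\begin{defn}\label{def:chain}
Let $F_1,\ldots,F_r$, $r\geq1$, be nonempty closed convex sets, not
necessarily distinct, and let $V:=R_{F_r}\cdots R_{F_1}$. The
\emph{$r$-set DR operator} \cite{CM} is
$T=T_{F_1,\ldots,F_r}:=\frac12(\Id+V)$. Given a point $x$, put $y_0:=x$ and
\[
p_i:=P_{F_i}y_{i-1},\qquad n_i:=y_{i-1}-p_i,\qquad y_i:=y_{i-1}-2n_i
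\qquad(1\leq i\leq r).
\]
We call the $p_i$ the \emph{feet} and the $n_i$ the \emph{residuals} at
$x$, and we set $g:=\sum_in_i$ and $a:=\sum_i\|n_i\|$.
\end{defn}

Thus $Vx=x-2g$, $Tx=x-g$, and
\begin{equation}\label{eq:feet}
p_i=x-2\sum_{j<i}n_j-n_i,\qquad d(x,F_i)\leq\|x-p_i\|\leq2a.
\end{equation}

\begin{lem}\label{lem:chain}
For every point $c$ we have $\sum_i\ip{n_i}{p_i-c}=\ip{g}{x-c-g}$, and
\begin{align}
\|x-c\|^2-\|Vx-c\|^2&=4\sum_i\ip{n_i}{p_i-c},\label{eq:decV}\\
\|x-c\|^2-\|Tx-c\|^2&=2\sum_i\ip{n_i}{p_i-c}+\|g\|^2.\label{eq:decT}
\end{align}
If $\BB(c,\varrho)\subseteq F_i$, then
\begin{equation}\label{eq:ball}
\ip{n_i}{p_i-c}\geq\varrho\|n_i\|.
\end{equation}
\end{lem}

\begin{proof}
The first identity follows from \eqref{eq:feet} and from
$\sum_i\ip{n_i}{2\sum_{j<i}n_j+n_i}=\|g\|^2$. Expanding $\|x-c-2g\|^2$ and
$\|x-c-g\|^2$ gives the next two. For \eqref{eq:ball} with $n_i\neq0$, use
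$\ip{n_i}{y-p_i}\leq0$ with $y=c+\varrho n_i/\|n_i\|$.
\end{proof}

\begin{lem}\label{lem:cone}
Let $F$ be closed and convex, $\BB(z,\rho)\subseteq F$ and
$d(x,F)\leq\delta$. If $t\in[0,1]$ and $t\rho\geq(1-t)\delta$, then $F$
contains the ball with center $(1-t)x+tz$ and radius $t\rho-(1-t)\delta$.
\end{lem}

\begin{proof}
This ball lies in $(1-t)P_Fx+t\BB(z,\rho)$.
\end{proof}

\begin{defn}\label{def:conditions}
Let $z\in C$, $\rho>0$ and $\kappa\geq1$, and let the starting point $x^0$
satisfy $\|x^0-z\|\leq\kappa\rho$. We say that \emph{condition (A)} holds
if $\BB(z,\rho)\subseteq C_i$ for all $i\in I$, and that \emph{condition
(B)} holds if $\BB(z,\rho)\subseteq C_i$ for all $i\geq2$.
\end{defn}

For any given $x^0$, condition (A) holds with some $z,\rho,\kappa$ exactly
when $\operatorname{int}C\neq\emptyset$, and condition (B) exactly when
$C_1\cap\operatorname{int}\bigcap_{i\geq2}C_i\neq\emptyset$. Part (i) of
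the next lemma is the error bound of \cite{GPR}.

\begin{lem}\label{lem:geometry}
Let $\|x-z\|\leq\kappa\rho$, and put $d:=d(x,C)$ and
$\delta:=\max_id(x,C_i)$.
\begin{enumerate}
\item Under \textup{(A)} we have $d\leq\kappa\delta$. Under \textup{(B)}
we have $d\leq3\kappa\delta$.
\item There is $c\in C$ with $\|x-c\|\leq2d$ such that $\BB(c,d/\kappa)$
lies in every $C_i$ that contains $\BB(z,\rho)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Under (A), Lemma \ref{lem:cone} with $t=\delta/(\delta+\rho)$ gives
$(1-t)x+tz\in C$, so $d\leq t\kappa\rho\leq\kappa\delta$. Under (B), the
point $p:=P_{C_1}x$ satisfies $\|p-z\|\leq\kappa\rho$ and
$d(p,C_i)\leq2\delta$. With $t=2\delta/(2\delta+\rho)$ we get
$(1-t)p+tz\in C$, so $d\leq\delta+2\kappa\delta$.

(ii) Let $t:=d/(\kappa\rho)\leq1$ and $c:=(1-t)P_Cx+tz$. Since
$\|P_Cx-z\|\leq\kappa\rho$, we have $\|x-c\|\leq2d$. Lemma \ref{lem:cone},
applied at $P_Cx$, gives the ball.
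\end{proof}

A sequence $\{x^k\}$ is \emph{Fej\'er monotone} with respect to $C$ if
$\|x^k-c\|$ is nonincreasing for each $c\in C$. In that case $d(x^k,C)$ is
nonincreasing, and $\|x^l-x^k\|\leq2d(x^k,C)$ for $l\geq k$. Hence, if
$d(x^k,C)\to0$, the sequence converges strongly to some $x^*\in C$, and
\begin{equation}\label{eq:fejer}
\|x^k-x^*\|\leq2d(x^k,C).
\end{equation}

\section{The rate of String-Averaging and Block-Iterative
Douglas-Rachford\label{sec:sadr}}

\subsection{The algorithms}

For $t=1,\ldots,M$, a \emph{string} is a nonempty list
$I_t=(i_1^t,\ldots,i_{\gamma(t)}^t)$ of distinct elements of $I$. We always
assume that every index belongs to some string, and that the weights
$w_t>0$ sum to $1$. We write
$T_{i,j}:=T_{C_i,C_j}=\frac12(\Id+R_{C_j}R_{C_i})$ and
\begin{equation}\label{eq:omega}
\omega:=\min_{i\in I}\sum_{t:\,i\in I_t}w_t.
\end{equation}

\medskip
\noindent\textbf{Algorithm 1. The SA-DR scheme of \cite{CM}.}

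\noindent\textbf{Initialization}: Choose $x^0\in\HH$.

\noindent\textbf{Iterative Step}: Set
$x^{k+1}=\sum_{t=1}^Mw_tT_t(x^k)$, where
\[
T_t:=T_{i_{\gamma(t)}^t,i_1^t}\,T_{i_{\gamma(t)-1}^t,i_{\gamma(t)}^t}
\cdots T_{i_1^t,i_2^t}.
\]

The following notion lets us handle this scheme and its relatives
together.

\begin{defn}\label{def:structure}
\emph{DR structures} $S$, and their \emph{coverages} $\omega_S(i)$,
$i\in I$, are defined recursively.
\begin{enumerate}
\item Each operator $T_{C_{i_1},\ldots,C_{i_r}}$ is a DR structure. Its
coverage is $1$ at $i_1,\ldots,i_r$ and $0$ elsewhere.
\item If $S',S''$ are DR structures, then so is $S=S''S'$, with
$\omega_S(i):=\max\{\omega_{S'}(i),\omega_{S''}(i)\}$.
\item A finite convex combination $S=\sum_j\alpha_jS_j$ of DR structures
is a DR structure, with $\omega_S(i):=\sum_j\alpha_j\omega_{S_j}(i)$.
\end{enumerate}
The coverage refers to the expression by which $S$ is given.
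\end{defn}

\noindent\textbf{Algorithm 2. The scheme with variable DR structures.}

\noindent\textbf{Initialization}: Choose $x^0\in\HH$.

\noindent\textbf{Iterative Step}: Choose a DR structure $S_k$ and set
$x^{k+1}=S_k(x^k)$.

\subsection{Convergence proofs}

For a fixed $c\in C$ we write $\Delta_S(x):=\|x-c\|^2-\|Sx-c\|^2$. The
estimates of the next lemma are linear in the step length. For this reason
they lose nothing under composition.

\begin{lem}\label{lem:structure}
If $\BB(c,\varrho)\subseteq C$ with $\varrho\geq0$, then every DR
structure $S$ satisfies
\[
\Delta_S(x)\geq2\varrho\|x-Sx\|\quad\text{and}\quad
\Delta_S(x)\geq\varrho\,\omega_S(i)\,d(x,C_i)\qquad(x\in\HH,\ i\in I).
\]
\end{lem}

\begin{proof}
For an $r$-set DR operator, \eqref{eq:decT} and \eqref{eq:ball} give
$\Delta_S(x)\geq2\varrho a$. Both claims then follow from $\|g\|\leq a$
and \eqref{eq:feet}. They pass to convex combinations, because
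$\Delta_S\geq\sum_j\alpha_j\Delta_{S_j}$. For $S=S''S'$ we have
$\Delta_S(x)=\Delta_{S'}(x)+\Delta_{S''}(S'x)$, and the first claim
follows from the triangle inequality. Moreover,
$\Delta_S(x)\geq\Delta_{S'}(x)$ and, as $\omega_{S''}(i)\leq1$,
\[
\Delta_S(x)\geq2\varrho\|x-S'x\|+\varrho\,\omega_{S''}(i)\,d(S'x,C_i)
\geq\varrho\,\omega_{S''}(i)\,d(x,C_i).
\]
This proves the second claim.
\end{proof}

The case $\varrho=0$ shows that Algorithms 1 and 2 generate Fej\'er
monotone sequences. In particular, Lemma \ref{lem:geometry} applies to all
their iterates.

\begin{thm}\label{thm:structures}
Assume \textup{(A)}. Let $\{x^k\}$ be generated by Algorithm 2 with
$\omega_{S_k}(i)\geq\omega_0>0$ for all $k$ and $i$. Then $\{x^k\}$
converges strongly to a point $x^*\in C$ and, with
$N=\lceil8\kappa^2/\omega_0\rceil$, for all $k\geq0$,
\begin{equation}\label{eq:rate}
d(x^{k+N},C)\leq\tfrac12d(x^k,C),\qquad
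\|x^k-x^*\|\leq2^{1-\lfloor k/N\rfloor}d(x^0,C).
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:fejer} it suffices to prove the first inequality. Let
$d:=d(x^k,C)$ and suppose that $d(x^{k+N},C)>d/2$. Take $c$ from Lemma
\ref{lem:geometry}(ii) for $x=x^k$. For each $j$ with $k\leq j<k+N$, Lemma
\ref{lem:geometry}(i) provides an index $i$ with
$d(x^j,C_i)\geq d/(2\kappa)$. Lemma \ref{lem:structure} with
$\varrho=d/\kappa$ then gives
$\Delta_{S_j}(x^j)\geq\omega_0d^2/(2\kappa^2)$. Summing over $j$, we obtain
\[
0<\|x^{k+N}-c\|^2\leq4d^2-\frac{N\omega_0d^2}{2\kappa^2}\leq0,
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm:sadr}
\textbf{\textup{(Rate of SA-DR)}}. Fix any strings and weights, let
$\omega$ be given by \eqref{eq:omega}, and let $\{x^k\}$ be generated by
Algorithm 1.
\begin{enumerate}
\item Under \textup{(A)}, the sequence converges strongly to a point
$x^*\in C$, and \eqref{eq:rate} holds with
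$N=\lceil8\kappa^2/\omega\rceil$.
\item Under \textup{(B)}, if no string equals $(1)$, the same is true with
$N=\lceil1152\kappa^2/\omega\rceil$.
\item For every $\kappa\geq10$ there are half-planes
$C_1,\ldots,C_m\subseteq\mathbb{R}^2$ and a point $x^0\notin C$ that
satisfy \textup{(A)} and for which
\[
d(x^k,C)\geq2^{-96\omega k/\kappa^2}d(x^0,C)\qquad(k\geq0).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) The operator $S:=\sum_tw_tT_t$ is a DR structure with
$\min_i\omega_S(i)=\omega$, so Theorem \ref{thm:structures} applies.

(ii) Let $c\in C$, with $\BB(c,\varrho)\subseteq C_i$ for $i\geq2$. We
claim that
\begin{equation}\label{eq:string}
i\in I_t,\quad0\leq\delta\leq\min\{d(x,C_i),4\varrho\}
\quad\Longrightarrow\quad\Delta_{T_t}(x)\geq\delta^2/8.
\end{equation}
The set $C_1$ occurs in at most two factors of $T_t$, and once in each. In
the evaluation of $T_t(x)$, let $b$ be the sum of the lengths of the
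displacements made by these factors. Let $a$ be the sum of the norms of
all residuals that belong to indices other than $1$. Summing
\eqref{eq:decT} over the factors and using \eqref{eq:ball}, we get
$\Delta_{T_t}(x)\geq2\varrho a+b^2/2$.

A factor with residuals $n,n'$ and $g=n+n'$ has its two feet and its
output at distances $\|n\|$, $\|g+n\|$ and $\|g\|$ from its input. If $n$
belongs to the index $1$, we substitute $n=g-n'$. In every case these
distances are at most twice the contribution of that factor to $a+b$.
Hence all feet along the string lie within $2(a+b)$ of $x$, and so
$a+b\geq\delta/2$. Since $b^2/2\geq\delta b/2-\delta^2/8$ and
$2\varrho\geq\delta/2$,
\[
\Delta_{T_t}(x)\geq\tfrac{\delta}{2}(a+b)-\delta^2/8\geq\delta^2/8.
\]
This proves \eqref{eq:string}.

Now repeat the proof of Theorem \ref{thm:structures}. This time Lemma
\ref{lem:geometry}(i) gives an index $i$ with
$d(x^j,C_i)\geq\delta:=d/(6\kappa)$, while $\varrho=d/\kappa$. All the
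$\Delta_{T_t}$ are nonnegative, so \eqref{eq:string} yields
$\Delta_S(x^j)\geq\omega d^2/(288\kappa^2)$. The sum of $N$ such terms is
at least $4d^2$, which gives the same contradiction.

(iii) Identify $\mathbb{R}^2$ with $\mathbb{C}$, define
$\theta\in(0,\pi/4)$ by $\sin(\theta/2)=2/\kappa$, and let
\[
A:=\{x\mid\operatorname{Im}(e^{-\ii\theta}x)\geq0\},\qquad
B:=\{x\mid\operatorname{Im}x\leq0\}.
\]
Choose an index $i$ that attains the minimum in \eqref{eq:omega}. Put
$C_i:=A$ and $C_j:=B$ for $j\neq i$. Then $C$ is the closed sector of
arguments $[\pi,\pi+\theta]$. Condition (A) holds with $x^0=1$,
$z=-e^{\ii\theta/2}$ and $\rho=2/\kappa$. Also $d(x^0,C)=1$, and
$d(x,C)\geq\operatorname{Re}x$ for all $x$.

Let $W$ be the convex set of nonzero points $x=|x|e^{\ii\phi}$ with
$0\leq\phi\leq\theta$. For $x\in W$, all reflections in $T_{A,B}x$ and
$T_{B,A}x$ are reflections in the boundary lines. Therefore
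\[
T_{A,B}x=|x|\cos\theta\,e^{\ii(\phi-\theta)}\in B,\qquad
T_{B,A}x=|x|\cos\theta\,e^{\ii(\phi+\theta)}\in A.
\]
Furthermore, $T_{A,A}=P_A$ and $T_{B,B}=P_B$, while $T_{A,B}=P_B$ on $A$
and $T_{B,A}=P_A$ on $B$. If $i\notin I_t$, then
$T_tx=P_Bx=\operatorname{Re}x\in W$. If $i\in I_t$, then
\[
T_tx=\begin{cases}
|x|\cos(\theta-\phi)\,e^{\ii\theta}&\text{if }I_t=(i),\\
|x|\cos\theta\cos(2\theta-\phi)\,e^{\ii\theta}&\text{if }i=i_1^t
\text{ and }\gamma(t)\geq2,\\
|x|\cos\theta\cos(\theta+\phi)&\text{if }i=i_2^t,\\
|x|\cos\phi\cos^2\theta&\text{otherwise}.
\end{cases}
\]
In these four cases $T_tx\in W$ and
\[
\operatorname{Re}T_tx\geq|x|\cos^2\theta\cos2\theta
\geq(1-3\sin^2\theta)\operatorname{Re}x
\geq(1-48/\kappa^2)\operatorname{Re}x.
\]
By induction, $x^k\in W$ and
$\operatorname{Re}x^k\geq(1-48\omega/\kappa^2)^k$. Finally,
$1-s\geq4^{-s}$ for $0\leq s\leq1/2$.
\end{proof}

Condition (B) cannot be weakened so as to exempt two sets. If $m=2$ and
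$C_1=C_2$ is a line in the plane, then every $T_t$ is the identity.

\subsection{Special cases}

With one string, Algorithm 1 is the cyclic DR algorithm of \cite{BT}, and
$\omega=1$. It halves the distance to $C$ every $\lceil8\kappa^2\rceil$
cycles, however many sets there are.

A full sweep of the block-iterative scheme \cite[Algorithm 2]{CM} is a
composition of convex combinations of 2-set DR operators. Theorem
\ref{thm:structures} applies to the sweeps, with $\omega_0$ equal to the
smallest weight. It applies to \cite[Algorithm 3]{CM}, which iterates
$\sum_{r=2}^mw_rT_{C_1,\ldots,C_r}$, with $\omega_0=w_m$. It also applies,
with $\omega_0=1$, to any infinite product of $r$-set DR operators in
which every index occurs infinitely often. One only has to group the
factors into sweeps that involve all indices, and the lengths of these
sweeps need not be bounded.

\section{A String-Averaging scheme with $m$-set Douglas-Rachford
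operators\label{sec:memory}}

\subsection{The algorithm}

We keep the strings and the weights, and put
$V_t:=R_{C_{i_{\gamma(t)}^t}}\cdots R_{C_{i_1^t}}$.

\medskip
\noindent\textbf{Algorithm 3. The SA-DR scheme with memory.}

\noindent\textbf{Initialization}: Choose $\lambda\in[1,2)$ and
$x^0\in\HH$. Set $y_t^0=x^0$ for all $t$.

\noindent\textbf{Iterative Step}:

\noindent(i) Compute $v_t^k=V_t(y_t^k)$ for all $t$, and
$v^k=\sum_{t=1}^Mw_tv_t^k$.

\noindent(ii) Set
\[
y_t^{k+1}=\Bigl(1-\frac\lambda2\Bigr)y_t^k+\frac\lambda2\,(2v^k-v_t^k),
\qquad x^{k+1}=\sum_{t=1}^Mw_ty_t^{k+1}.
\]

For $\lambda=1$ we have $x^{k+1}=\sum_tw_t\,\frac12(\Id+V_t)(y_t^k)$. This
is the averaging step of Algorithm 1, with one $\gamma(t)$-set DR operator
per string, applied at that string's own starting point.

\subsection{Convergence proofs}

We first study an abstract iteration, of which Algorithm 3 will be an
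instance. Let $\XX$ be a real Hilbert space, let $F_1,\ldots,F_r$ be closed
convex subsets, and let $D$ be a closed linear subspace. Assume that
\begin{equation}\label{eq:setting}
z\in D,\qquad\BB(z,\rho)\subseteq F_1\cap\cdots\cap F_r,\qquad
\|x^0-z\|\leq\kappa\rho,
\end{equation}
where $\rho>0$ and $\kappa\geq1$. With $\lambda=1+\beta$ and
$0\leq\beta<1$, let
\begin{equation}\label{eq:abstract}
x^{k+1}=\Bigl(1-\frac\lambda2\Bigr)x^k
+\frac\lambda2R_DR_{F_r}\cdots R_{F_1}x^k.
\end{equation}
Until Theorem \ref{thm:memory}, $\{x^k\}$ denotes this sequence.

Let $p_i^k$, $n_i^k$, $g^k$ and $a_k$ be the quantities of Definition
\ref{def:chain} for $F_1,\ldots,F_r$ at $x^k$, and let
$\tau_k:=\sum_{j\geq k}a_j$. Write $P:=P_D$ and $Q:=\Id-P$, so that
$R_D=P-Q$ is a linear isometry. Put $\Lambda:=P-\beta Q$ and
$u^k:=Qx^k+R_Dg^k$. Then
\begin{equation}\label{eq:step}
x^{k+1}=x^k-\lambda u^k=\Lambda x^k-\lambda R_Dg^k,
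\end{equation}
or, in components,
\begin{equation}\label{eq:components}
Px^{k+1}=Px^k-\lambda Pg^k,\qquad Qx^{k+1}=-\beta Qx^k+\lambda Qg^k.
\end{equation}

Call a tuple of vectors $(x,u,(n_i)_{i\leq r},(p_i)_{i\leq r})$
\emph{admissible} if $p_i=x-2\sum_{j<i}n_j-n_i$ for all $i$ and
$u=Qx+R_D\sum_in_i$. Each iteration produces an admissible tuple. The
admissible tuples form a closed linear subspace of $\XX^{2r+2}$, so linear
combinations and weak limits of admissible tuples are admissible.

\begin{lem}\label{lem:admissible}
Every admissible tuple satisfies
\[
\ip{u}{x-u}=\sum_i\ip{n_i}{p_i}\qquad\text{and}\qquad
\ip{u}{z}=\sum_i\ip{n_i}{z}.
\]
\end{lem}

\begin{proof}
Let $g=\sum_in_i$. Since $x-u=Px-R_Dg$, we have
$\ip{u}{x-u}=\ip{Qx}{Qg}+\ip{Pg}{Px}-\|g\|^2=\ip{g}{x-g}$. This equals
$\sum_i\ip{n_i}{p_i}$, by the computation in Lemma \ref{lem:chain}. The
second identity holds because $z\in D$ and $Pu=Pg$.
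\end{proof}

\begin{lem}\label{lem:tail}
We have $\tau_0\leq\kappa^2\rho/(2\lambda)$ and, for all $k\geq0$,
\begin{equation}\label{eq:tail}
\tau_k\leq4\kappa^2(a_k+a_{k+1}),\qquad
\tau_{k+2}\leq\Bigl(1-\frac1{4\kappa^2}\Bigr)\tau_k.
\end{equation}
The sequence $\{x^k\}$ converges strongly to a point
$x^*\in D\cap F_1\cap\cdots\cap F_r$. Moreover, $\|x^k-x^*\|$ is
nonincreasing, $\|x^*-z\|\leq\kappa\rho$, and
$\|Px^k-x^*\|\leq\lambda\tau_k$.
\end{lem}

\begin{proof}
Suppose that $\BB(c,\varrho)\subseteq\bigcap_iF_i$, where $c$ need not lie
in $D$. Then
\[
x^{k+1}-\Lambda c=\Bigl(1-\frac\lambda2\Bigr)(x^k-c)
+\frac\lambda2R_D(x^k-2g^k-c).
\]
Convexity of $\|\cdot\|^2$, together with \eqref{eq:decV} and
\eqref{eq:ball}, gives
\begin{equation}\label{eq:moving}
\|x^{k+1}-\Lambda c\|^2\leq\|x^k-c\|^2-2\lambda\varrho a_k.
\end{equation}
Taking $c=z=\Lambda z$, we get $\|x^k-z\|\leq\kappa\rho$ for all $k$, as
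well as the bound on $\tau_0$.

Fix $k$ and $\delta>a_k+a_{k+1}$. If $4\delta\geq\rho$, then
$\tau_k\leq\tau_0\leq2\kappa^2\delta$. Otherwise put $t:=4\delta/\rho$ and
$c:=(1-t)x^k+tz$. By \eqref{eq:feet} and \eqref{eq:step}, both $x^k$ and
$\Lambda x^k$ lie within $2\delta$ of every $F_i$. By Lemma
\ref{lem:cone}, the balls of radius $2\delta$ around $c$ and around
$\Lambda c=(1-t)\Lambda x^k+tz$ lie in $\bigcap_iF_i$. The same is true
around each point $\Lambda^jc=Pc+(-\beta)^jQc$, because this point lies on
the segment $[c,\Lambda c]$. We apply \eqref{eq:moving} at step $k+j$ with
center $\Lambda^jc$ and sum over $j\geq0$. The result is
\[
4\lambda\delta\tau_k\leq\|x^k-c\|^2\leq(t\kappa\rho)^2=16\kappa^2\delta^2.
\]
In both cases $\tau_k\leq4\kappa^2\delta$. This proves the first
inequality in \eqref{eq:tail}, and the second is a restatement of it.

By \eqref{eq:components}, $Px^k$ converges to some $x^*\in D$ with
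$\|Px^k-x^*\|\leq\lambda\tau_k$. Also $Qx^k\to0$, since $\beta<1$ and
$g^k\to0$. As $d(x^k,F_i)\leq2a_k\to0$, we have $x^*\in F_i$ for all $i$.
Monotonicity is \eqref{eq:moving} with $c=x^*$ and $\varrho=0$.
\end{proof}

In the proofs of the next two propositions we translate by $-x^*$. This
leaves $D$ unchanged and gives
\begin{equation}\label{eq:normalize}
x^*=0\in F_i\ \text{ for all }i,\qquad\|z\|\leq\kappa\rho,\qquad
\|Px^k\|\leq\lambda\tau_k.
\end{equation}

\begin{prop}\label{prop:finite}
There is an absolute constant $c_0$ such that, if $0<\beta<1$, then
$Px^k=x^*$ for all
\[
k\geq\exp\bigl(c_0\,r\kappa^{10}\beta^{-6}\bigr)\ln\frac{e}{1-\beta}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: removing the oscillation.} For any sequence $\{v^k\}$ put
$\tilde v^k:=v^{k+1}+\beta v^k$. In particular
$\tilde a_k=a_{k+1}+\beta a_k$. The tuples
$(\tilde x^k,\tilde u^k,(\tilde n_i^k),(\tilde p_i^k))$ are admissible, and
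\[
\tilde x^{k+1}=\tilde x^k-\lambda\tilde u^k,\qquad
\tilde p_i^k/\lambda\in F_i,\qquad
\sum_i\|\tilde n_i^k\|\leq\tilde a_k\leq\tau_k.
\]
By \eqref{eq:components}, $Q\tilde x^k=\lambda Qg^k$, and by
\eqref{eq:normalize}, $\|P\tilde x^k\|\leq4\tau_k$. Hence
$\|\tilde x^k\|\leq6\tau_k$, $\|\tilde p_i^k\|\leq8\tau_k$ and
\begin{equation}\label{eq:ubound}
\|\tilde u^k\|\leq2a_k+\tilde a_k\leq\min\{3\tau_k,\,3\tilde a_k/\beta\}.
\end{equation}
Let $K:=36\kappa^2/\beta$. Since $\tilde a_k\geq\beta(a_k+a_{k+1})$,
inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:sizes}
\|\tilde x^k\|,\ \|\tilde u^k\|,\ \|\tilde x^k-\tilde u^k\|,\
\|\tilde p_i^k\|\ \leq\ 9\tau_k\ \leq\ K\tilde a_k.
\end{equation}

\emph{Step 2: late residuals against early feet.} For $l\geq2$ put
$h_l:=9\tau_{l-2}/(1-\beta)$, which is nonincreasing in $l$. Recall that
$\ip{n_i^l}{y}\leq\ip{n_i^l}{p_i^l}$ for all $y\in F_i$. With
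$y=p_i^{l-2}$ this gives
\begin{align*}
(1-\beta^2)\ip{n_i^l}{p_i^l}&\leq\ip{n_i^l}{p_i^l-\beta^2p_i^{l-2}}
=\ip{n_i^l}{\tilde p_i^{l-1}-\beta\tilde p_i^{l-2}}\\
&\leq9(1+\beta)\tau_{l-2}\|n_i^l\|.
\end{align*}
Thus $\ip{n_i^l}{y}\leq\ip{n_i^l}{p_i^l}\leq h_l\|n_i^l\|$ for all
$y\in F_i$. We use this at $l$ and at $l+1$, first with
$y=\tilde p_i^k/\lambda$ and then together with \eqref{eq:ball} and Lemma
\ref{lem:admissible}. For all $k\geq0$ and $l\geq2$ we obtain
\begin{equation}\label{eq:almost}
\sum_i\ip{\tilde n_i^l}{\tilde p_i^k}\leq2h_l\tilde a_l,\qquad
\ip{\tilde u^l}{z}\leq(h_l-\rho)\tilde a_l.
\end{equation}
Set
\[
\sigma:=\frac1{2\kappa},\qquad q:=\frac{\beta(1-\beta)\sigma^2}{8K^2},
\qquad L:=2+2\lceil4\kappa^2\ln(1/q)\rceil.
\]
By \eqref{eq:tail}, $\tau_{k+L-2}\leq q\tau_k$ for all $k$. If
$l\geq k+L$, then \eqref{eq:sizes} gives
$h_l\leq qK\tilde a_k/(1-\beta)$ and $\|\tilde x^l\|\leq qK\tilde a_k$.
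Since $K\geq2$, it follows that
\begin{equation}\label{eq:separated}
\sum_i\ip{\tilde n_i^l}{\tilde p_i^k}
\leq\frac{\beta\sigma^2}{8}\,\tilde a_k\tilde a_l,\qquad
\|\tilde x^l\|\leq\frac{\beta\sigma^2}{8K}\,\tilde a_k\qquad(l\geq k+L).
\end{equation}
For $l\geq L$ we also have $h_l\leq9q\tau_0/(1-\beta)\leq\rho/2$, because
$\tau_0\leq\kappa^2\rho/2$. Therefore
\begin{equation}\label{eq:pointed}
\ip{\tilde u^l}{z}\leq-\tfrac12\rho\,\tilde a_l\qquad(l\geq L).
\end{equation}

\emph{Step 3: points of least norm.} Set
\[
\epsilon:=\frac{\sigma}{2K\sqrt r},\qquad
\eta:=\frac{\beta\sigma^2\epsilon}{16},\qquad
J:=\Bigl\lceil\frac{10}{\beta^2\eta^2}\Bigr\rceil,\qquad N:=L+4^JL.
\]
We shall prove that $\tau_N=0$. Suppose not. Then $\tilde a_l>0$ for all
$l\leq N$, by \eqref{eq:sizes}, and we may define
\[
\zeta^l:=\frac1{\tilde a_l}
\bigl(\tilde u^l,\epsilon\tilde p_1^l,\ldots,\epsilon\tilde p_r^l\bigr)
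\in\XX^{r+1}\qquad(L\leq l<N).
\]
The last $r$ components of $\zeta^l$ together have norm at most
$\sigma/2$. With \eqref{eq:ubound} this gives
$\|\zeta^l\|^2<10/\beta^2$. By \eqref{eq:pointed} and
$\|z\|\leq\kappa\rho$, the first component of any convex combination of
the $\zeta^l$ has norm at least $\sigma$.

For an interval of integers $E\subseteq[L,N)$, let $\zeta_E$ be the point
of least norm in the convex hull of $\{\zeta^l\mid l\in E\}$, and let
$u_E$ be its first component. For $l\in E$ we have
$\ip{\zeta_E}{\zeta^l}\geq\|\zeta_E\|^2\geq\sigma^2$. The last $r$
components contribute at most $\sigma^2/4$ to this inner product, so
\begin{equation}\label{eq:positive}
\ip{u_E}{\tilde u^l}\geq\tfrac34\sigma^2\tilde a_l\qquad(l\in E).
\end{equation}
For every subinterval $E'\subseteq E$, minimality also gives
\begin{equation}\label{eq:pythagoras}
\|\zeta_{E'}\|^2\geq\|\zeta_E\|^2+\|\zeta_{E'}-\zeta_E\|^2.
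\end{equation}

\emph{Step 4: the least norm must increase.} Let $E$ consist of four
consecutive intervals $E_1,E_2,E_3,E_4$ of equal length, at least $L$. We
claim that
\begin{equation}\label{eq:increment}
\max\{\|\zeta_{E_1}-\zeta_E\|,\ \|\zeta_{E_3}-\zeta_E\|\}>\eta.
\end{equation}
Assume the contrary. Write
$\zeta_{E_3}=\sum_{l\in E_3}\alpha_l\tilde a_l\zeta^l$ with
$\alpha_l\geq0$ and $\sum_l\alpha_l\tilde a_l=1$, and form the admissible
tuple
\[
(\bar x,\bar u,(\bar n_i),(\bar p_i)):=\sum_{l\in E_3}\alpha_l
(\tilde x^l,\tilde u^l,(\tilde n_i^l),(\tilde p_i^l)).
\]
Then $\zeta_{E_3}=(\bar u,\epsilon\bar p_1,\ldots,\epsilon\bar p_r)$,
$\sum_i\|\bar n_i\|\leq1$ and $\|\bar x-\bar u\|\leq K$. In the same way,
the last $r$ components of $\zeta_{E_1}$ are $\epsilon p_i'$, where
$p_i'=\sum_{k\in E_1}\alpha_k'\tilde p_i^k$ with $\alpha_k'\geq0$ and
$\sum_k\alpha_k'\tilde a_k=1$. By assumption,
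$\|\bar p_i-p_i'\|\leq2\eta/\epsilon$ for each $i$. Since $E_2$ separates
$E_1$ from $E_3$, Lemma \ref{lem:admissible} and \eqref{eq:separated} give
\begin{equation}\label{eq:upper}
\ip{\bar u}{\bar x-\bar u}=\sum_i\ip{\bar n_i}{\bar p_i}
\leq\sum_i\ip{\bar n_i}{p_i'}+\frac{2\eta}{\epsilon}
\leq\frac{\beta\sigma^2}{4}.
\end{equation}

On the other hand, let $k':=1+\max E$. For $l\in E_3$ we have $k'\geq l+L$
and
\[
\tilde x^l-\tilde u^l=\beta\tilde u^l+\lambda\sum_{l<j<k'}\tilde u^j
+\tilde x^{k'}.
\]
From \eqref{eq:positive}, \eqref{eq:separated} and $\|u_E\|\leq K$ we get
$\ip{u_E}{\tilde x^l-\tilde u^l}\geq(\frac34-\frac18)\beta\sigma^2\tilde
a_l$. We multiply by $\alpha_l$ and sum. As $\|\bar u-u_E\|\leq\eta$ and
$\epsilon K\leq1$, this yields
\[
\ip{\bar u}{\bar x-\bar u}\geq\tfrac58\beta\sigma^2-\eta K
\geq\tfrac9{16}\beta\sigma^2.
\]
This contradicts \eqref{eq:upper} and proves \eqref{eq:increment}.

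\emph{Step 5: conclusion.} The interval $[L,N)$ has length $4^JL$, so we
can pass to a first or third quarter $J$ times. By \eqref{eq:pythagoras}
and \eqref{eq:increment}, the quarters can be chosen so that
$\|\zeta_E\|^2$ grows by more than $\eta^2$ each time. We arrive at an
interval with $\|\zeta_E\|^2>J\eta^2\geq10/\beta^2$, which is impossible.
Hence $\tau_N=0$, and $Px^k=x^*$ for $k\geq N$ by Lemma \ref{lem:tail}.

Finally, $1/\eta=9216\,\kappa^5\sqrt r/\beta^2$, and $1/q$ is an absolute
multiple of $\kappa^6\beta^{-3}(1-\beta)^{-1}$. Thus
$J=O(r\kappa^{10}\beta^{-6})$, and $N$ is at most the stated bound for a
suitable absolute constant $c_0$.
\end{proof}

\begin{prop}\label{prop:super}
Let $\beta=0$. Then $\|x^k-x^*\|^{1/k}\to0$ and, for every
$\varepsilon>0$,
\begin{equation}\label{eq:super}
\max\{\|Px^{k+1}-x^*\|,\ \|x^{k+2}-x^*\|\}\leq\varepsilon\|x^k-x^*\|
\end{equation}
for all large $k$. If each $F_i$ is a polyhedron, that is, a finite
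intersection of closed half-spaces, then $x^k=x^*$ for all large $k$.
\end{prop}

\begin{proof}
We again assume \eqref{eq:normalize}. By \eqref{eq:components},
\begin{equation}\label{eq:xbound}
\|x^{k+1}\|\leq\tau_{k+1}+a_k=\tau_k.
\end{equation}
Let $s_0$ be the radius of convergence of $\sum_ka_ks^k$. By
\eqref{eq:tail}, $s_0>1$. Fix $s\in(1,s_0)$ and put
$A_k:=\sum_{j\geq0}s^ja_{k+j}$. By \eqref{eq:xbound},
\begin{equation}\label{eq:series}
\sum_{j\geq0}s^j\|x^{k+j}\|\leq\|x^k\|+s\sum_{j\geq0}s^j\tau_{k+j}
\leq\|x^k\|+\frac{s^2}{s-1}A_k.
\end{equation}
Hence the series $\hat v^k:=\sum_{j\geq0}s^jv^{k+j}$ converges absolutely
for each of $v=x,u,n_i,p_i$, and the sums form an admissible tuple. From
$u^l=x^l-x^{l+1}$ we get
\begin{equation}\label{eq:generating}
(s-1)(\hat x^k-\hat u^k)=\hat u^k-x^k.
\end{equation}
Since $0$ lies in all the sets, projections and reflections do not
increase the norm. Thus $\|p_i^l\|\leq\|x^l\|\leq\|x^k\|$ for $l\geq k$.
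Using $\ip{n_i^l}{y}\leq\ip{n_i^l}{p_i^l}$ for $y\in F_i$, and then
\eqref{eq:ball} and Lemma \ref{lem:admissible}, we find
\begin{equation}\label{eq:hatnormal}
\ip{\hat n_i^k}{y}\leq\|x^k\|A_k\quad(y\in F_i),\qquad
\ip{\hat u^k}{z}\leq(\|x^k\|-\rho)A_k.
\end{equation}

\emph{Step 1: $A_k\leq2\kappa\|x^k\|$ for all large $k$.} Suppose that
$A_k>2\kappa\|x^k\|$ for infinitely many $k$. For these $k$ the tuples
$A_k^{-1}(\hat x^k,\hat u^k,(\hat n_i^k),(\hat p_i^k))$ are bounded, by
\eqref{eq:series} and $\sum_i\|\hat n_i^k\|\leq A_k$. Along a subsequence
they converge weakly to an admissible tuple
$(\bar x,\bar u,(\bar n_i),(\bar p_i))$, and $x^k/A_k$ converges weakly to
a vector $\xi$ with $\|\xi\|\leq1/(2\kappa)$.

Since $x^k\to0$, \eqref{eq:hatnormal} gives $\ip{\bar u}{z}\leq-\rho$, and
so $\|\bar u\|\geq1/\kappa$. It also gives $\ip{\bar n_i}{y}\leq0$ for
every $y\in F_i$. In particular this holds for all the feet $p_i^l$, so
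$\ip{\bar n_i}{\hat p_i^k}\leq0$ for all $k$. Here $\bar n_i$ is a fixed
vector, and a second passage to the weak limit gives
$\ip{\bar n_i}{\bar p_i}\leq0$. By Lemma \ref{lem:admissible} and
\eqref{eq:generating},
\[
0\geq(s-1)\ip{\bar u}{\bar x-\bar u}=\|\bar u\|^2-\ip{\bar u}{\xi}.
\]
Thus $\|\bar u\|\leq1/(2\kappa)$, a contradiction.

\emph{Step 2: $s_0=\infty$.} Suppose that $s_0<\infty$, and put
$K':=4\kappa^2(1+2\kappa s_0)$. By Step 1, \eqref{eq:xbound} and
\eqref{eq:tail}, for all large $k$,
\[
A_k=a_k+sA_{k+1}\leq(1+2\kappa s_0)\tau_k\leq K'(a_k+a_{k+1})
\leq K'(A_k-s^2A_{k+2}).
\]
Hence $s^2A_{k+2}\leq(1-1/K')A_k$ for all large $k$. As $a_k\leq A_k$, it
follows that
\[
1/s_0=\limsup_ka_k^{1/k}\leq(1-1/K')^{1/2}/s.
\]
The constant $K'$ does not depend on $s$, so letting $s\uparrow s_0$ gives
a contradiction.

\emph{Step 3: the rates.} By Step 2, $\tau_k^{1/k}\to0$, and
\eqref{eq:xbound} gives $\|x^k\|^{1/k}\to0$. Step 1 now applies to every
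$s>1$, and shows that $s\tau_{k+1}\leq A_k\leq2\kappa\|x^k\|$ for all
large $k$. Both $\|Px^{k+1}\|$ and $\|x^{k+2}\|$ are at most $\tau_{k+1}$,
so \eqref{eq:super} follows.

\emph{Step 4: polyhedra.} A polyhedron that contains $0$ coincides with a
cone near $0$. As $p_i^l\to0$, there is $k$ such that $2p_i^l\in F_i$ for
all $l\geq k$ and all $i$. Then $\ip{n_i^l}{p_i^l}\leq0$, and so
$\ip{n_i^l}{y}\leq0$ for $y\in F_i$. For this $k$ and every $s>1$ we get
$\ip{\hat n_i^k}{\hat p_i^k}\leq0$ and, by \eqref{eq:ball},
$\ip{\hat u^k}{z}\leq-\rho A_k$. Lemma \ref{lem:admissible} and
\eqref{eq:generating} then give $A_k/\kappa\leq\|\hat u^k\|\leq\|x^k\|$.
Letting $s\to\infty$ shows that $\tau_{k+1}=0$. By \eqref{eq:xbound},
$x^l=0$ for $l\geq k+2$.
\end{proof}

We now return to the convex feasibility problem.

\begin{thm}\label{thm:memory}
\textbf{\textup{(SA-DR with memory)}}. Let $C_1,\ldots,C_m\subseteq\HH$ be
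closed convex sets with $\operatorname{int}C\neq\emptyset$. Let
$x^0\in\HH$, and choose $z,\rho,\kappa$ as in \textup{(A)}. For any
strings and weights put $w:=\min_tw_t$ and $r:=\max_t\gamma(t)$. Then the
sequence $\{x^k\}$ generated by Algorithm 3 converges strongly to a point
$x^*\in C$, and
\[
\|x^k-x^*\|\leq\frac{\kappa^2\rho}{2\sqrt w}
\Bigl(1-\frac{w}{4\kappa^2}\Bigr)^{\lfloor k/2\rfloor}\qquad(k\geq0).
\]
Moreover:
\begin{enumerate}
\item If $1<\lambda<2$, then $x^k=x^*$ for all
\[
k\geq\exp\Bigl(\frac{c_0\,r\kappa^{10}}{w^5(\lambda-1)^6}\Bigr)
\ln\frac{e}{2-\lambda},
\]
where $c_0$ is an absolute constant.
\item If $\lambda=1$, then $\|x^k-x^*\|^{1/k}\to0$. If, in addition, all
the sets are polyhedra, then $x^k=x^*$ for all large $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\XX:=\HH^M$ with the inner product $\sum_tw_t\ip{y_t}{y_t'}$, and let
$D$ be its diagonal. The projection onto $D$ replaces each coordinate by
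the weighted mean. For $\ell=1,\ldots,r$ let
$F_\ell:=\prod_{t=1}^MC_{i_\ell^t}$, where the $t$-th factor is taken to
be $\HH$ if $\ell>\gamma(t)$. Reflections in $F_\ell$ act coordinatewise.
Hence $\mathbf y^k:=(y_1^k,\ldots,y_M^k)$ satisfies \eqref{eq:abstract},
and $P\mathbf y^k=(x^k,\ldots,x^k)$.

The map $x\mapsto(x,\ldots,x)$ is an isometry of $\HH$ onto $D$. Since the
strings cover $I$, it maps $C$ onto $D\cap\bigcap_\ell F_\ell$. Each
$F_\ell$ contains the ball of radius $\rho\sqrt w$ around $(z,\ldots,z)$.
So \eqref{eq:setting} holds with $\rho\sqrt w$ and $\kappa/\sqrt w$ in
place of $\rho$ and $\kappa$. The assertions now follow from Lemma
\ref{lem:tail} and Propositions \ref{prop:finite} and \ref{prop:super}.
\end{proof}

\subsection{Special cases}

If every string has length one, Algorithm 3 is the DR algorithm in the
product space, which underlies Spingarn's method \cite{Spi,BDNP}, relaxed
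as in \cite{EB}. At the other extreme, if there is only one string, then
$D=\XX=\HH$ and no additional memory is used. Theorem \ref{thm:memory} and
\eqref{eq:super} then give the following result on the $m$-set DR operator
of \cite{CM}.

\begin{cor}\label{cor:mset}
Let $\operatorname{int}C\neq\emptyset$, $x^0\in\HH$ and
\[
x^{k+1}=x^k+\lambda\bigl(T_{C_1,\ldots,C_m}(x^k)-x^k\bigr).
\]
If $1<\lambda<2$, then $x^k\in C$ after a number of iterations that is
bounded in terms of $m$, $\kappa$ and $\lambda$ only. If $\lambda=1$, then
$x^k\to x^*\in C$, and either $x^k=x^*$ for all large $k$ or
\[
\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to0.
\]
\end{cor}

The value $\lambda=1$ is the exact threshold. If $0<\lambda<1$, $C_1$ is a
half-space and the other sets equal $\HH$, then each step multiplies
$d(x^k,C)$ by $1-\lambda$, so the convergence is only linear. For
$\lambda=1$, termination already fails for two discs. This is one of the
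configurations about which Bauschke and Dao ask in \cite{BD}.

\begin{exa}
Let $C_1$ and $C_2$ be the closed unit discs in $\mathbb{R}^2$ with
centers $(0,-1)$ and $(-1,0)$. They have common interior points. Let
$T:=T_{C_1,C_2}=\Id-P_{C_1}+P_{C_2}R_{C_1}$ and, for a small
$\varepsilon>0$, let
\[
\Sigma:=\{(\xi,t\xi)\mid0<\xi\leq\varepsilon,\ \tfrac23\leq t\leq\tfrac32\}.
\]
The set $\Sigma$ does not meet $C_1$. For $x=(\xi,t\xi)\in\Sigma$, radial
projection gives
\[
P_{C_1}x=(\xi-t\xi^2,\,-\tfrac12\xi^2)+O(\xi^3),\qquad
R_{C_1}x=(\xi-2t\xi^2,\,-t\xi-\xi^2)+O(\xi^3),
\]
uniformly in $t$. Hence $R_{C_1}x\notin C_2$, and
$P_{C_2}R_{C_1}x=(-\frac12t^2\xi^2,\,-t\xi-\xi^2+t\xi^2)+O(\xi^3)$. Thus
\begin{equation}\label{eq:discs}
Tx=\xi^2\bigl(t-\tfrac12t^2,\ t-\tfrac12\bigr)+O(\xi^3).
\end{equation}
On $[\frac23,\frac32]$ we have $t-\frac12t^2\geq\frac38$. The leading term
of \eqref{eq:discs} has slope $\frac38$ at $t=\frac23$ and slope $\frac83$
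at $t=\frac32$. So, for small $\varepsilon$, the first coordinate of $Tx$
lies in $(0,\varepsilon]$, the edge $t=\frac23$ is mapped below $\Sigma$,
and the edge $t=\frac32$ is mapped above it.

By continuity, every path in $\Sigma$ that joins these two edges has a
subpath whose image under $T$ is again such a path. Repeating this gives
nested compact parameter intervals. A point of their intersection yields
$x^0$ with $T^kx^0\in\Sigma$ for all $k$. This orbit never enters $C$, and
by \eqref{eq:discs} it converges to $0$ quadratically.
\end{exa}

\begin{thebibliography}{99}

\bibitem{ACG} F.~J. Arag\'on Artacho, Y.~Censor, and A.~Gibali, \emph{The
cyclic Douglas-Rachford algorithm with $r$-sets-Douglas-Rachford
operators}, Optimization Methods and Software \textbf{34} (2019),
875--889.

\bibitem{BRZ} C.~Bargetz, S.~Reich, and R.~Zalas, \emph{Convergence
properties of dynamic string averaging projection methods in the presence
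of perturbations}, Numerical Algorithms \textbf{77} (2018), 185--209.

\bibitem{BGR} K.~Barshad, A.~Gibali, and S.~Reich, \emph{Unrestricted
Douglas-Rachford algorithms for solving convex feasibility problems in
Hilbert space}, arXiv:2204.00275 (2022).

\bibitem{BD} H.~H. Bauschke and M.~N. Dao, \emph{On the finite convergence
of the Douglas-Rachford algorithm for solving (not necessarily convex)
feasibility problems in Euclidean spaces}, arXiv:1604.04657 (2016).

\bibitem{BDNP} H.~H. Bauschke, M.~N. Dao, D.~Noll, and H.~M. Phan,
\emph{On Slater's condition and finite convergence of the Douglas-Rachford
algorithm}, arXiv:1504.06969 (2015).

\bibitem{BNP} H.~H. Bauschke, D.~Noll, and H.~M. Phan, \emph{Linear and
strong convergence of algorithms involving averaged nonexpansive
operators}, Journal of Mathematical Analysis and Applications \textbf{421}
(2015), 1--20.

\bibitem{Bel} Y.~Bello-Cruz, \emph{Q-quadratic convergence of the
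centralized circumcentered-reflection method under a relative interior
condition}, arXiv:2604.11450 (2026).

\bibitem{BT} J.~M. Borwein and M.~K. Tam, \emph{A cyclic Douglas-Rachford
iteration scheme}, Journal of Optimization Theory and Applications
\textbf{160} (2014), 1--29.

\bibitem{CM} Y.~Censor and R.~Mansour, \emph{New Douglas-Rachford
algorithmic structures and their convergence analyses}, SIAM Journal on
Optimization \textbf{26} (2016), 474--487; arXiv:1512.00409.

\bibitem{DDLR} M.~N. Dao, M.~Dressler, H.~Liao, and V.~Roshchina,
\emph{Douglas-Rachford is the best projection method}, arXiv:2310.17077
(2023).

\bibitem{DP} M.~N. Dao and H.~M. Phan, \emph{Linear convergence of the
generalized Douglas-Rachford algorithm for feasibility problems}, Journal
of Global Optimization \textbf{72} (2018), 443--474.

\bibitem{Dat} R.~Datko, \emph{Extending a theorem of A.~M. Liapunov to
Hilbert space}, Journal of Mathematical Analysis and Applications
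\textbf{32} (1970), 610--616.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, \emph{On the
Douglas-Rachford splitting method and the proximal point algorithm for
maximal monotone operators}, Mathematical Programming \textbf{55} (1992),
293--318.

\bibitem{Gof} J.-L. Goffin, \emph{The relaxation method for solving
systems of linear inequalities}, Mathematics of Operations Research
\textbf{5} (1980), 388--414.

\bibitem{GPR} L.~G. Gubin, B.~T. Polyak, and E.~V. Raik, \emph{The method
of projections for finding the common point of convex sets}, USSR
Computational Mathematics and Mathematical Physics \textbf{7} (1967),
1--24.

\bibitem{GBH} V.~Guigues, R.~Behling, and A.~W. Henarejos, \emph{Relaxed
centralized circumcentered-reflection methods for convex feasibility:
Convergence and finite termination}, arXiv:2610.13713 (2026).

\bibitem{KRZ} V.~I. Kolobov, S.~Reich, and R.~Zalas, \emph{Finitely
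convergent iterative methods with overrelaxations revisited},
arXiv:2102.00471 (2021).

\bibitem{LS} J.~Lawrence and J.~E. Spingarn, \emph{On fixed points of
non-expansive piecewise isometric mappings}, Proceedings of the London
Mathematical Society \textbf{55} (1987), 605--624.

\bibitem{Mor} J.-J. Moreau, \emph{Un cas de convergence des it\'er\'ees
d'une contraction d'un espace hilbertien}, Comptes Rendus de l'Acad\'emie
des Sciences de Paris, S\'erie A \textbf{286} (1978), 143--144.

\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg, \emph{The relaxation
method for linear inequalities}, Canadian Journal of Mathematics
\textbf{6} (1954), 393--404.

\bibitem{Pie} G.~Pierra, \emph{Decomposition through formalization in a
product space}, Mathematical Programming \textbf{28} (1984), 96--115.

\bibitem{Spi} J.~E. Spingarn, \emph{A primal-dual projection method for
solving systems of linear inequalities}, Linear Algebra and its
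Applications \textbf{65} (1985), 45--62.

\end{thebibliography}

\end{document}
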